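\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{mth}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\bfR}{\mathbf{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Maximal density at the hard edge]{A note on the maximal density of hard edge normal matrix ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $1$-point function of $n$ random normal matrix eigenvalues confined to their droplet, for potentials which are $C^k$-smooth ($k\ge2$) and strictly subharmonic near the droplet. The bound $O(n)$, known for real-analytic potentials and regular boundaries, fails in this class. We prove an upper bound of order $n\log n$ and find its best constant for every $k$, both for general and for connected droplets. The constants are attained, along subsequences, by explicit examples. For $C^\infty$-smooth potentials the optimal bound is $o(n\log n)$.
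\end{abstract}

\maketitle

\section{Introduction and main results}

A hard wall placed along the boundary of the droplet leaves the macroscopic distribution of a Coulomb gas unchanged, but it alters the density close to the wall. For random normal matrices with a radially symmetric potential, Ameur \cite{A} showed that the rescaled density converges boundedly to a universal profile; see also \cite{AKM,AKS}. Cronvall and Wennman \cite[Theorem C]{CW} have removed the symmetry assumption, for real-analytic potentials whose droplets are bounded by analytic curves.

The boundedness in \cite{A} comes from an a priori estimate of the $1$-point function,
\begin{equation}\label{On}\bfR_n\le Cn.\end{equation}
It is obtained in \cite[Corollary 2.5]{A} for real-analytic potentials with a connected droplet and a regular outer boundary, and singular boundary points are mentioned there as an obstruction to the method. Without a wall, \eqref{On} holds on the droplet for every $C^2$-smooth potential, whatever the boundary looks like, by a sub-mean value inequality \cite[Section 3]{AKM}. One might therefore expect that the regularity assumptions are only a convenience.

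We shall see that this is not so. The estimate \eqref{On} can fail even when the potential is $C^\infty$-smooth and strictly subharmonic and the droplet is a Jordan domain. We also determine, for each degree of smoothness, exactly how badly it can fail.

\subsection{Basic setup}
We write $\Delta=\partial\bar\partial$, $dA=dxdy/\pi$ and
$$U^\nu(\zeta)=\int\log|\zeta-\eta|^2\,d\nu(\eta).$$
Let $Q:\C\to\R\cup\{+\infty\}$ be lower semicontinuous and finite on some disc, with $\liminf_{\zeta\to\infty}Q(\zeta)/\log|\zeta|^2>1$. Let $\sigma$ be its equilibrium measure and $S=\supp\sigma$ its droplet. For $k\in\{2,3,\ldots,\infty\}$ we write $Q\in\calQ_k$ if $Q$ is $C^k$-smooth near $S$ and $\Delta Q>0$ on $S$. Nothing is assumed about $\partial S$. After adding a constant to $Q$ we then have (see \cite{HM,ST})
$$d\sigma=\Delta Q\cdot\1_S\,dA,\qquad Q=U^\sigma\text{ on }S,\qquad Q\ge U^\sigma\text{ near }S.$$

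The hard edge ensemble is the random point of $S^n$ with density proportional to $\prod_{i<j}|\zeta_i-\zeta_j|^2\prod_je^{-nQ(\zeta_j)}$. Its $1$-point function with respect to $dA$ is the continuous function on $S$ given by
\begin{equation}\label{extr}
\bfR_n(\zeta)=\max_{0\ne p\in\Pol(n-1)}\frac{|p(\zeta)|^2e^{-nQ(\zeta)}}{\int_S|p|^2e^{-nQ}\,dA},
\end{equation}
where $\Pol(n-1)$ consists of the analytic polynomials of degree less than $n$.

\subsection{The maximal density}
For an integer $k\ge2$, define $c_k$ by
\begin{equation}\label{ck}
\frac1{\sqrt{c_k}}=\min_{\alpha\ge0}\left(\sqrt{\alpha(1-e^{-\alpha})}+\sqrt{2k}\,e^{-\alpha/2}\right).
\end{equation}
The Cauchy--Schwarz inequality gives $\sqrt{\alpha(1-e^{-\alpha})}\ge\int_0^\alpha e^{-t/2}dt$, so $c_2=1/4$. For $k\ge3$ the expression in \eqref{ck} has negative derivative at $\alpha=0$, so $c_k>1/(2k)$. For instance $c_3\approx0.204$ and $c_4\approx0.186$, while $c_k\sim1/\log k$ as $k\to\infty$.

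\begin{mth}\label{upper}
Let $2\le k<\infty$, $Q\in\calQ_k$ and $b=\max_S\Delta Q$. Then
$$\limsup_{n\to\infty}\frac{\max_S\bfR_n}{n\log n}\le b\,c_k.$$
If $S$ is connected, then $c_k$ can be replaced by $1/(2k)$.
\end{mth}

Our main point is that neither constant can be lowered.

\begin{mth}\label{lower}
Let $2\le k<\infty$. Each of the following holds for some $Q\in\calQ_k\cap C^k(\C)$ with $\Delta Q\ge1/2$ on $\C$ and $\Delta Q=1$ on $S$.
\begin{enumerate}
\item[(i)] $\displaystyle\limsup_{n\to\infty}\frac{\max_S\bfR_n}{n\log n}=c_k$.
\item[(ii)] $S$ is a closed Jordan domain whose boundary is smooth except for two cusps, one of them at $0$, and $\displaystyle\limsup_{n\to\infty}\frac{\bfR_n(0)}{n\log n}=\frac1{2k}$.
\end{enumerate}
\end{mth}

\begin{mth}\label{smooth}
If $Q\in\calQ_\infty$, then $\max_S\bfR_n=o(n\log n)$. Conversely, given positive numbers $\eps_n\to0$, there is a strictly subharmonic $Q\in\calQ_\infty\cap C^\infty(\C)$, with $\Delta Q=1$ on $S$ and $S$ a Jordan domain with two cusps as above, such that
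$$\bfR_n(0)\ge\eps_n\,n\log n\qquad\text{for infinitely many }n.$$
\end{mth}

\subsection{Comments}
Our examples are not real-analytic, so they do not conflict with \cite{A,CW}. Hard edge ensembles near the cusps and double points of real-analytic potentials, classified by Sakai \cite{Sa}, are studied in \cite{AKMW}. Such points do not destroy \eqref{On}; see the remark at the end of Section \ref{prep}. We know of no earlier counterexample to \eqref{On} for a gas confined to its droplet.

Several of our tools have classical models. Lemma \ref{energy} is a weighted form of an identity of Carlen \cite{C} for the Fock space. The logarithm enters as in the Brezis--Gallouet inequality \cite{BG}, and our nearly extremal weighted polynomials imitate Moser's truncated logarithms \cite{M}. The observation that smooth obstacles allow thin coincidence sets of almost arbitrary shape goes back to Schaeffer \cite{Sc}, and Lemma \ref{strip} is a quantitative construction of that kind.

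\subsection{Notation}
We write $\ell=\log n$. The open disc with center $a$ and radius $r$ is $D(a,r)$, and $D_r=D(0,r)$. Areas are measured with $dA$. For a set $K$ or a function $h$, the symbols $U^K$ and $U^h$ refer to the measures $\1_K\,dA$ and $h\,dA$. The letters $C,c$ denote positive constants independent of $n$.

\section{Some preparations}\label{prep}

\subsection{Outline of strategy}
We first identify the denominator in \eqref{extr}, up to the factor $n\Delta Q$, with the Dirichlet integral of a function $f$. The problem is then how cheaply $f$ can drop from $1$ to $0$ as the distance $r$ from its peak grows.

For $r>n^{-1/k}$, a $C^k$-potential can distribute a fraction of one unit of charge essentially at will, and $f$ can be made linear in $\log r$. On smaller scales the potential behaves like a polynomial. There the best option is a single small island, around which $\log f$ is linear in $\log r$. These two regimes produce the two terms in \eqref{ck}, and $e^{-\alpha}$ is the value of $f^2$ where they meet. Section \ref{ub} shows that nothing is cheaper, and Section \ref{ex} realizes this picture.

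\subsection{An energy identity}
Given $0\ne p\in\Pol(n-1)$, put
$$f=|p|e^{-nU^\sigma/2}\quad\text{on }\C,\qquad E=\int_\C|\nabla f|^2\,dA,$$
and let $m(a,r)$ be the mean value of $f$ on $\partial D(a,r)$.

\begin{lem}\label{energy}
We have $E=n\int f^2\,d\sigma$. If $\nu$ is a probability measure of finite logarithmic energy on $\overline{D(a,r)}$, then
\begin{equation}\label{meas}
\Big|m(a,r)-\int f\,d\nu\Big|^2\le\frac E2\iint\log\frac r{|\zeta-\eta|}\,d\nu(\zeta)d\nu(\eta).
\end{equation}
Moreover, for $0<t<r$,
\begin{equation}\label{ann}
|m(a,r)-m(a,t)|^2\le\frac12\log\frac rt\int_{t<|\zeta-a|<r}|\nabla f|^2\,dA.
\end{equation}
\end{lem}

\begin{proof}
Since $|\nabla f|=|p'-np\,\partial U^\sigma|e^{-nU^\sigma/2}$ almost everywhere, we have $\Delta f^2=|\nabla f|^2-nf^2\Delta U^\sigma$. Integration gives the identity, because $\nabla f^2=O(|\zeta|^{-3})$ at infinity.

Let $\lambda$ be the uniform probability measure on $\partial D(a,r)$ minus $\nu$. Then $\int f\,d\lambda=-\frac14\int\nabla f\cdot\nabla U^\lambda\,dA$, and $\frac18\int|\nabla U^\lambda|^2dA$ equals the double integral in \eqref{meas}. The Cauchy--Schwarz inequality gives \eqref{meas}. If $\nu$ is uniform on $\partial D(a,t)$, then $\nabla U^\lambda$ vanishes off the annulus, and we get \eqref{ann}.
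\end{proof}

\subsection{First consequences}\label{first}
As $\log f$ is subharmonic off $S$ and $f(\infty)=0$, the maximum of $f$ is taken on $S$. We normalize $p$, and translate in an $n$-dependent way, so that
$$0\in S,\qquad f(0)=\max f=1.$$
The quotient in \eqref{extr} is then at most $nb/E$. To prove Theorem \ref{upper}, we may therefore assume that
\begin{equation}\label{B}E\ell\to B<\infty\end{equation}
along a sequence of $n$ and $p$. We must show that $B\ge1/c_k$, and that $B\ge2k$ if $S$ is connected. We shall pass to subsequences freely.

Put $R_0=\operatorname{diam}S$. Subharmonicity of $\log f+nb|\zeta|^2/2$, and \eqref{meas} with $\nu=\sigma$, give
\begin{equation}\label{ends}
m(0,r)\ge e^{-nbr^2/2},\qquad m(0,R_0)\le C\sqrt E=o(1).
\end{equation}
Applying \eqref{ann} with the radii $n^{-1/2}/\ell$ and $R_0$, we find $B\ge4$. This proves Theorem \ref{upper} for $k=2$.

\begin{rem}
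Suppose that $\sigma(D(\zeta,t))\le C(t/r)\,\sigma(D(a,r))$ whenever $a,\zeta\in S$, $|\zeta-a|\le r$ and $t\le r\le1$. Then \eqref{On} holds. Indeed, choose $r$ with $n\sigma(D_r)=1$. Jensen's formula gives $m(0,r)\ge c$, while \eqref{meas} with $\nu=n\sigma|_{D_r}$ gives $m(0,r)\le C\sqrt E$. Hence $E\ge c$.

The hypothesis holds if $\partial S$ is analytic apart from finitely many analytic outward cusps and double points. Near such a point $a_0$, the width of $S$ is comparable to a power $j$ of the distance to $a_0$, so $\sigma(D(a,r))\asymp r\min\{r,(|a-a_0|+r)^j\}$ for $a\in S$.
\end{rem}

\section{The upper bound}\label{ub}

In this section $k\ge3$, \eqref{B} holds, and $n$ is large. We put
$$\Lambda=e^{\sqrt\ell}.$$
This number dominates every power of $\ell$. On the other hand, by \eqref{ann}, $m(a,r)$ changes only by $o(1)$ when $r$ is multiplied by a fixed power of $\Lambda$.

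\subsection{A stopping radius}
Fix $\eps\in(0,1)$ and let $R$ be the least radius with $m(0,R)=\eps$. By \eqref{ann}--\eqref{ends}, $n^{c-1/2}\le R\le n^{-c}$. We change variables by $\zeta=Rz$, $z=x+iy$, and keep the symbols $f,m,S$ for the rescaled objects. This does not affect $E$. Let $\mu$ be the image of $n\sigma$ in the $z$-plane, and put
$$N=nR^2\in[n^c,n],\qquad W(z)=n(Q-U^\sigma)(Rz).$$
Then $d\mu\le bN\,dA$ and $E=\int f^2d\mu$. In $D_1$, the function $W$ is nonnegative, $C^1$-smooth and zero on $S$. Also $m(0,r)\ge\eps=m(0,1)$ for $r\le1$.

We claim that $\mu(D_r)<Nr^k$ for $\Lambda^{-2}\le r\le1$. Otherwise the normalized restriction $\nu$ of $\mu$ to $D_r$ has density at most $br^{-k}$, so the double integral in \eqref{meas} is $O(\sqrt\ell)$. Then $m(0,r)\le\sqrt{E/\mu(D_r)}+o(1)=o(1)$, a contradiction.

Let $\rho$ be the largest $r\in[N^{-1/k},\Lambda^{-2}]$ for which at least one of the following holds:
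\begin{enumerate}
\item[(I)] $\mu(D_r)\ge Nr^k$;
\item[(II)] $W\ge\Lambda Nr^k$ on the annulus $r\le|z|\le12r$;
\item[(III)] $Nr^k=1$.
\end{enumerate}
We may assume that the same case occurs at $r=\rho$ for all $n$. In case (II) the annulus does not meet $S$, so this case is impossible if $S$ is connected. In all cases
\begin{equation}\label{mass}
\Theta:=N\rho^k\ge1,\qquad\mu(D_r)\le Nr^k\quad(\rho\le r\le1).
\end{equation}

\subsection{Reduction to one variable}
With $s=12\rho$, define
$$P(z)=\int_{D_s}\log\frac{(2s)^2}{|z-w|^2}\,d\mu(w),\qquad\Phi=W-P.$$
The function $P$ is superharmonic. Since $d\mu\le bN\,dA$, we have on $D_s$
\begin{equation}\label{Pb}
0\le P\le C\ell\max\{\mu(D_s),1/n\}\le C\ell\Theta,\qquad|\nabla P|\le C\sqrt{N\Theta}=o(N\rho).
\end{equation}
If $\bar P(a,t)$ denotes the mean value of $P$ on $\partial D(a,t)$, then
\begin{equation}\label{jen}
P(a)-\bar P(a,t)=2\int_0^t\mu(D(a,r))\,\frac{dr}r,\qquad D(a,t)\subset D_s.
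\end{equation}

\begin{lem}\label{valley}
After a rotation, the following holds on the square $|x|,|y|\le4\rho$. The function $y\mapsto\Phi(x+iy)$ takes its minimum $V(x)$ at a single point $\gamma(x)$, and
$$\gamma=o(\rho),\quad\gamma'=o(1),\quad|V|\le\Lambda^{2k}\Theta,\quad|V^{(j)}|\le N\ell^C\quad(2\le j\le k).$$
Moreover,
\begin{equation}\label{PV}
P(x+i\gamma(x))\ge-V(x),\qquad P(z)+V(x)+cN(y-\gamma(x))^2\le W(z).
\end{equation}
\end{lem}

\begin{proof}
Up to a constant, $\Phi$ is $nQ(Rz)$ minus the potential of the part of $\mu$ outside $D_s$. By \eqref{mass}, and by $\mu(D_r)\le bNr^2$ for $1\le r\le R_0/R$, we have $\int_{|w|\ge s}|w|^{-j}d\mu\le CN\ell$ for $2\le j\le k$. Hence $|D^j\Phi|\le CN\ell$ on $D_{s/2}$ for these $j$. Also $\Delta\Phi\ge cN$ there, and $\nabla\Phi(0)=-\nabla P(0)=o(N\rho)$.

Choose the axes so that the Hessian of $\Phi$ at $0$ is diagonal, with $\Phi_{yy}(0)$ the larger entry. Since $k\ge3$ and $\ell\rho\to0$, we get $\Phi_{yy}\ge cN$ and $\Phi_{xy}=o(N)$ on $D_{s/2}$. The implicit function theorem for $\Phi_y=0$, the identity $V'(x)=\Phi_x(x+i\gamma(x))$ and the inequality $W\ge0$ now give all assertions except the bound on $|V|$.

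Put $s_*=48^{k+1}\rho$. If $s_*\ge\Lambda^{-2}$, Taylor's formula gives $|V|\le CN\ell\rho^2\le\Lambda^{2k}\Theta$. Otherwise, repeat the construction with $s_*$ in place of $s$. This gives $P_*,\gamma_*,V_*$ on $|x|,|y|\le s_*/3$. The same axes can be used, since the Hessian at $0$ changes by $O(\Theta/\rho^2)=o(N)$.

As (II) fails at the radii $48^j\rho$, $1\le j\le k$, there are points $z_j=x_j+iy_j$ with
$$48^j\rho\le|z_j|\le12\cdot48^j\rho,\qquad W(z_j)\le C\Lambda\Theta.$$
By \eqref{Pb} and \eqref{PV} for the starred objects, $|V_*(x_j)|\le C\Lambda\Theta$ and $(y_j-\gamma_*(x_j))^2\le C\Lambda\rho^k=o(\rho^2)$. Thus the $x_j$ are at least $\rho$ apart, and Lagrange interpolation at these nodes gives $|V_*|\le C\Lambda\Theta$. Finally, $|V-V_*|\le\sup_{D_s}|P-P_*|\le C\ell\Theta$.
\end{proof}

We shall interpolate twice more. Let $x_1,\ldots,x_k\in[-4\rho,4\rho]$ be distinct, let $L\in\Pol(k-1)$ interpolate $V$ at these nodes, and put $\omega(x)=\prod_j(x-x_j)$. Then
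\begin{equation}\label{rem}|V-L|\le N\ell^C|\omega|\qquad\text{on }[-4\rho,4\rho].\end{equation}
In case (II) we have $V(\pm2\rho)\ge\Lambda\Theta/2$, and so $L(2\rho)\ge\Lambda\Theta/4$. Lagrange's formula then shows that
\begin{equation}\label{nodes}
N\rho\min_j|\omega'(x_j)|\le\frac C\Lambda\max_j|V(x_j)|\qquad\text{in case (II)}.
\end{equation}

The next lemma says that charge cannot concentrate where $V$ is flat.

\begin{lem}\label{flat}
Let $a\in S\cap\overline{D_\rho}$, $0<t\le r\le\rho$ and $Z\ge\sup_{D_s}P$. If $|V|+r^k|V^{(k)}|\le Z$ for $|x-\re a|\le r$, then
$$P(a)-\bar P(a,t)\le CZ\left(\frac{t+\sqrt{Z/N}}r\right)^{1/2}.$$
\end{lem}

\begin{proof}
Put $a'=\re a+i\gamma(\re a)$ and $P_0=-V(\re a)$. By \eqref{PV}, $P(a)\le P_0\le Z$ and $|a-a'|\le C\sqrt{Z/N}$. It therefore suffices to show that
$$P(z)\ge P_0-CZ(|z-a'|/r)^{1/2},\qquad z\in D_s.$$
For $|z-a'|\ge r$ this follows from $P\ge0$. On the graph of $\gamma$ inside $D(a',r)$ it follows from \eqref{PV}, since the hypothesis implies $|V'|\le CZ/r$. In the parts of $D(a',r)$ above and below the graph, the respective harmonic functions $\re\sqrt{\mp i(z-a')}$ are comparable to $|z-a'|^{1/2}$. The minimum principle finishes the proof.
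\end{proof}

\subsection{Discarding large charges}

\begin{lem}\label{light}
Case (I) does not occur, and in case (II) we have $\mu(D_\rho)\to0$.
\end{lem}

\begin{proof}
Suppose that we are in case (I) or (II) and that $\mu(D_\rho)\ge c$, which is automatic in case (I). In both cases $\mu(D_s)\le C\mu(D_\rho)$.

\emph{Step 1: a circle on which $f$ is small.} Put $\beta=\log\ell/(2\ell)$. Choose $a\in S\cap\overline{D_\rho}$ and $t\in(0,\rho]$ to maximize $t^{-\beta}\mu(D(a,t)\cap D_\rho)$, and put $M=\mu(D(a,t)\cap D_\rho)$. Comparison with the pair $(0,\rho)$ gives $t^\beta\mu(D_\rho)\le M\le bNt^2$. Hence $t\ge1/n$ and $M\ge\mu(D_\rho)/\sqrt\ell$.

The normalized restriction $\nu$ of $\mu$ to $D(a,t)\cap D_\rho$ satisfies $\nu(D(z,r))\le(r/t)^\beta$ for $z\in\supp\nu$ and $r\le t$. So by \eqref{meas},
$$m(a,t)\le\sqrt{E/M}+\sqrt{E/(2\beta)}=o(1).$$
On the other hand, \eqref{meas} gives $m(a,\rho)=m(0,2\rho)+o(1)\ge\eps-o(1)$.

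\emph{Step 2: the droplet meets many scales about $a$.} Put $r_0=t$, and let $r_{j+1}$ be the least distance from $a$ to a point of $S\setminus D(a,\Lambda r_j)$, or $\infty$ if there is no such point. We claim that $r_k\le\rho$.

If not, $[t,\rho]$ splits into at most $2k$ intervals $[r',r'']$, such that either $r''\le\Lambda r'$ or the annulus $r'<|z-a|<r''$ misses $S$. To contradict Step 1, it suffices to show for each of them that $m(a,r')\to0$ implies $m(a,r'')\to0$. For the first kind this is \eqref{ann}. For the second kind, $\log f$ is subharmonic in the annulus, so $\log m(a,r)$ is convex in $\log r$. Use this at the radius $(r')^\delta(r'')^{1-\delta}$, and use \eqref{ann} from there to $r''$. We obtain
$$m(a,r'')\le m(a,r')^\delta+\sqrt{\delta\ell E}$$
for every $\delta\in(0,1)$, and the claim follows.

\emph{Step 3: $V$ is flat near $\re a$.} By \eqref{Pb}, $P\le Z_0:=C\ell^{3/2}M$ on $D_s$. Pick $z_j=x_j+iy_j\in S$ with $|z_j-a|=r_j$, $1\le j\le k$. By \eqref{PV}, $|V(x_j)|\le Z_0$, and the points $a,z_j$ lie within $C\sqrt{Z_0/N}\le C\ell t$ of the graph of $\gamma$. Hence $|x_j-\re a|=(1+o(1))r_j$.

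With these nodes, $|\omega'(x_j)|\ge cr_2\cdots r_k$ for every $j$. Thus $Nr_1\cdots r_k\le CZ_0$; this follows from \eqref{nodes} in case (II), and from $\Theta\le\mu(D_\rho)$ in case (I). For $|x-\re a|\le r_1$, the fundamental Lagrange polynomials are bounded and $|\omega|\le Cr_1\cdots r_k$. By \eqref{rem}, Lemma \ref{flat} therefore applies with $r=r_1$ and $Z=\ell^CM$. Together with \eqref{jen} it gives
$$2M\le P(a)-\bar P(a,et)\le\ell^CM\Lambda^{-1/2},$$
which is impossible for large $n$.
\end{proof}

\subsection{The energy inside the stopping radius}
We may assume that $m(0,2\rho)\to e^{-\alpha/2}\in[\eps,1]$. Put
$$T=\log(\Lambda^{2k}\Theta),\qquad E_0=\int_{D_{2\rho}}|\nabla f|^2\,dA.$$

\begin{lem}\label{inner}
In case (III), $\alpha=0$. In case (II), $\liminf TE_0\ge\alpha(1-e^{-\alpha})$.
\end{lem}

\begin{proof}
In case (III), apply Lemma \ref{flat} with $a=0$, $r=\rho=N^{-1/k}$, $Z=2\Lambda^{2k}$ and $t=\rho\Lambda^{-5k}$. It gives $P(0)-\bar P(0,t)\to0$. As $\log f^2-P$ is subharmonic in $D_s$, we get $m(0,t)\to1$. Then $\alpha=0$ by \eqref{ann}.

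Now consider case (II). We may assume that $\alpha>0$.

\emph{Step 1: $f$ has no zeros in $D_{2\rho}$.} In $\rho<|z|<12\rho$, $f$ is locally the modulus of a holomorphic function, so $|\nabla f|^2$ is subharmonic there. On $\partial D_{2\rho}$ we thus have $\rho|\nabla f|\le\sqrt E$ and $f=e^{-\alpha/2}+o(1)$. The flux of $\frac1{2\pi}\nabla\log f$ through this circle is therefore $o(1)$. It equals the number of zeros inside minus $\mu(D_\rho)$, so by Lemma \ref{light} there are no zeros. Hence $\log f^2-P$ is harmonic in $D_{2\rho}$. Since $P=o(1)$ on the boundary,
\begin{equation}\label{fP}\log f^2=P-\alpha+o(1)\qquad\text{in }D_{2\rho}.\end{equation}
Consequently $\alpha_n:=\max P$ tends to $\alpha$. This maximum is taken at a point $a\in S\cap\overline{D_\rho}$.

Put $g=V+\alpha_n$. By \eqref{PV}, $g\ge0$, $g(\re a)=0$, and $a$ lies on the graph of $\gamma$. Furthermore,
\begin{equation}\label{onS}
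g(x)\le\alpha_n,\qquad|y-\gamma(x)|\le C/\sqrt N\qquad(x+iy\in S\cap D_{2\rho}).
\end{equation}

\emph{Step 2: a polynomial model of $g$.} Let $X=\{x\in[-4\rho,4\rho]:g(x)\le2\alpha_n+1\}$. Choose $k$ nodes in $X$ maximizing the modulus of the Vandermonde determinant, and let $L$ now interpolate $g$. The fundamental Lagrange polynomials are bounded by $1$ on $X$, so $|\omega|\le8\rho\min_j|\omega'(x_j)|$ there. By \eqref{rem}, \eqref{nodes} and Lemma \ref{valley},
$$L=g+o(1)\ \text{ on }X,\qquad|L|\le Ce^T\ \text{ on }[-4\rho,4\rho].$$
If $x$ is as in \eqref{onS} and $|d|\le N^{-1/2}\ell^{-C}$, then $g(x+d)+g(x-d)\le2g(x)+1$, so $x+d\in X$. As $L$ has bounded degree, it follows that $|L|\le\ell^C$ at all complex points within $C/\sqrt N$ of $x$.

Fix $\delta$ with $0<\delta<\min\{1,\alpha\}$. Let $t_0<2\rho$ be the largest number such that $g\le\delta^2$ for $|x-\re a|\le t_0$. A subsequence of the polynomials $\xi\mapsto L(\re a+t_0\xi)$ converges. The limit vanishes at $0$, is nonnegative on $[-1,1]$, and has maximum $\delta^2$ there. It therefore has a nonzero coefficient of degree at least $2$. The coefficients of a polynomial of bounded degree are dominated by its geometric mean on the unit circle. Hence the mean value of $\log|L|$ on $\partial D(\re a,t)$ is at least $2\log(t/t_0)-C$ for $t\ge t_0$.

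Extend $\gamma$ to $\R$ by constants, and let $\Gamma(z)=z+i\gamma(\re z)$. This map is bi-Lipschitz with constant $2$, and $\Gamma(\re a)=a$. Let $F$ be the polynomial with the same leading coefficient as $L$, whose zeros are the images under $\Gamma$ of the zeros of $L$. Comparing factor by factor, we obtain
$$|F|\le\ell^C\ \text{ on }S\cap D_{2\rho},\qquad|F|\le Ce^T\ \text{ on }\overline{D_{2\rho}}.$$
Likewise, by Jensen's formula, the mean value of $\log|F|$ on $\partial D(a,t)$ is at least $2\log(t/t_0)-C$ for $t\ge t_0$.

\emph{Step 3: a lower bound for the charge near $a$.} Let $\alpha_n'=\alpha+o(1)$ be the minimum of $\alpha_n-P$ on $\partial D_{2\rho}$. The inequality
$$\alpha_n-P\ge\frac{\alpha_n'}T\,(\log|F|-C\log\ell)$$
holds on $S\cap D_{2\rho}$ and on $\partial D_{2\rho}$. Since $P$ is harmonic off $S$, it holds throughout $D_{2\rho}$. The increasing function $G(t)=\alpha_n-\bar P(a,t)$ thus satisfies
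\begin{equation}\label{G}
G(t)\ge\frac{2\alpha_n'}T\log\frac t{t_0}-o(1),\qquad t_0\le t\le\rho,
\end{equation}
where we used that $T\ge\sqrt\ell$.

On the arc of the graph over $|x-\re a|\le t_0$ we have $P\ge\alpha_n-\delta^2$. For every $w$, the $dx$-average of $\log|z-w|$ over this arc is at least $\log\max\{t_0,|w-a|\}-C$. Since $\mu(D_s)\to0$, it follows that $G(t_0)\le\delta^2+o(1)$. Also $G(\rho)\to\alpha$, so $G(t_1)=\delta$ for some $t_1\in(t_0,\rho)$. By \eqref{jen} and \eqref{G},
$$\mu(D(a,t_1))\ge\frac{G(t_1)-G(t_0)}{2\log(t_1/t_0)}\ge(1-\delta-o(1))\frac\alpha T.$$
For $z\in D(a,t_1)$ we have $|z-w|\le2\max\{t_1,|w-a|\}$, whence $P(z)\ge\bar P(a,t_1)-o(1)$. By \eqref{fP}, $f^2\ge e^{-\delta}-o(1)$ on this disc.

Finally, fix $\lambda\in(e^{-\alpha},e^{-\delta})$. Test the equation $\Delta\log f^2\,dA=-d\mu$ in $D_{2\rho}$ against $(f^2-\lambda)_+$, which vanishes near the boundary. This gives
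$$E_0\ge\int_{D_{2\rho}}(f^2-\lambda)_+\,d\mu\ge(e^{-\delta}-\lambda)(1-\delta-o(1))\frac\alpha T.$$
Let $\lambda\downarrow e^{-\alpha}$ and $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
By \eqref{ann} with the radii $2\rho$ and $1$,
$$(E-E_0)\log(1/\rho)\ge2(e^{-\alpha/2}-\eps)^2-o(1).$$
Moreover $T+k\log(1/\rho)=\log N+2k\sqrt\ell\le(1+o(1))\ell$. By the Cauchy--Schwarz inequality and Lemmas \ref{light} and \ref{inner},
\begin{align*}
\sqrt B&\ge\liminf\Big(\sqrt{TE_0}+\sqrt{k(E-E_0)\log(1/\rho)}\Big)\\
&\ge\sqrt{\alpha(1-e^{-\alpha})}+\sqrt{2k}\,(e^{-\alpha/2}-\eps)\ge c_k^{-1/2}-\eps\sqrt{2k}.
\end{align*}
If $S$ is connected, only case (III) remains, so $\alpha=0$ and $\sqrt B\ge(1-\eps)\sqrt{2k}$. Since $\eps$ is arbitrary, the theorem follows. \qed

\section{Extremal potentials}\label{ex}

We return to the variable $\zeta=x+iy$ and drop the notation of Section \ref{ub}. Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. We write $\|q\|_k$ for the supremum over $\C$ of the moduli of the partial derivatives of $q$ of orders $1,\ldots,k$.

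\subsection{Building blocks}
Let $K$ be a compact set which is the closure of its interior, and let $v$ be a compactly supported continuous function. We call $(K,v)$ a \emph{block} if
\begin{itemize}
\item $2y^2+v\ge0$ on $\C$, with equality on $K$;
\item $q:=v+U^K$ is $C^k$-smooth, and $\Delta q=0$ on $K$.
\end{itemize}
Real translates of blocks are blocks.

\begin{lem}\label{glue}
Let $(K_i,v_i)$ be at most countably many blocks, where the $v_i$ have disjoint supports contained in a fixed disc. Suppose that the $K_i$ have total area $1$ and that $\sum\|q_i\|_k\le1$. Then the closure $S$ of $\bigcup K_i$ is the droplet of some $Q\in C^k(\C)$ with $\Delta Q\ge1/2$ on $\C$, $\Delta Q=1$ on $S$, and $d\sigma=\sum\1_{K_i}dA$.
\end{lem}

\begin{proof}
Take a smooth convex function $\psi(x)\ge0$ of quadratic growth which vanishes on the disc. Put $Q=2y^2+\psi+\sum q_i$ and $d\sigma=\sum\1_{K_i}dA$. Then $Q-U^\sigma=2y^2+\psi+\sum v_i$ is nonnegative and vanishes on $S$. These conditions characterize the equilibrium measure \cite[Theorem I.3.3]{ST}. The claims about $\Delta Q$ hold because $|\Delta q_i|\le\|q_i\|_k/2$, and because $\Delta q_i$ vanishes on $K_i$ and off $\supp v_i$.
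\end{proof}

\begin{lem}\label{ellipse}
Let $K=\{x^2/a^2+y^2/a_1^2\le1\}$, where $0<a_1\le a\le\lambda/8$ and $\lambda\le1$. There is a block $(K,v)$ with $\supp v\subset\overline{D_{\lambda/2}}$ and $\|q\|_k\le C_k(a_1/a)\lambda^{2-k}$.
\end{lem}

\begin{proof}
Put $u=U^K-U^K(0)$ and $\theta=2a_1/(a+a_1)$. It is classical that $u\le2y^2+\theta\re\zeta^2$ with equality on $K$; this is the equilibrium condition for the elliptic Ginibre potential. Let $\chi_0=\chi(2|\zeta|/\lambda)$ and $v=\chi_0\cdot(\theta\re\zeta^2-u)$. Then $2y^2+v$ is a convex combination of two nonnegative functions, and
$$q=U^K(0)+\chi_0\,\theta\re\zeta^2+(1-\chi_0)u.$$
The derivatives of order $j\ge1$ are $O(\lambda^{-j}(\theta\lambda^2+aa_1\log(\lambda/a)))=O(\theta\lambda^{2-j})$.
\end{proof}

Next, let $w\ge0$ be smooth on $(0,\infty)$, and zero for $x\le0$ and for large $x$. Let $K_w$ be the closure of $\{|y|<w(x)\}$, and define the seminorm
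$$[w]_k=\sum_{l\in\mathbb Z}(2^l+2^{l(2-k)})\,e_l,\qquad e_l=\max_{0\le j\le2k+1}\ \sup_{2^{l-1}\le x\le2^{l+1}}x^{j-1}|w^{(j)}(x)|.$$

\begin{lem}\label{strip}
If $[w]_k$ is small enough, depending on $k$, there is a block $(K_w,v)$ with $\supp v\subset\{|y|\le x,\ x\in\supp w\}$ and $\|q\|_k\le C_k[w]_k$. If also $w\in C^\infty(\R)$, then for $k=2$ we can arrange that $q\in C^\infty(\C)$.
\end{lem}

\begin{proof}
Put $t=y-w(x)$, $a_1=0$ and $a_2=2/(1+w'^2)$. Define $a_3,a_4,\ldots$ by
$$(j+2)(j+1)(1+w'^2)\,a_{j+2}=(j+1)(2w'a_{j+1}'+w''a_{j+1})-a_j'',\qquad j\ge1.$$
Then $g=\sum_{j=2}^{k+1}a_j(x)t^j$ satisfies $\Delta g=1+O(t^k)$. The construction commutes with dilations, and $a_j$ involves only $w',\ldots,w^{(j-1)}$. For $2^{l-1}\le x\le2^{l+1}$ and $w(x)\le y\le x$ we therefore have
$$g\ge t^2,\qquad|D^j(g-2y^2)|\le C_ke_lx^{2-j}\quad(0\le j\le k+1).$$

Let $v=0$ for $x\le0$. For $x>0$, let $v=-2y^2$ if $|y|\le w(x)$, and let $v=\chi(y/x)(g(x,|y|)-2y^2)$ otherwise. Then $v\in C^{1,1}$, and $2y^2+v\ge0$ with equality on $K_w$.

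The function $h=\Delta v+\1_{K_w}$ is zero on $K_w$, and from the outside it vanishes to order $k$ along $|y|=w(x)$. Hence $h\in C^{k-1}(\C\setminus\{0\})$, with $|D^jh|\le C_ke_lx^{-j}$ for $j\le k-1$. As $v$ has compact support, $q=U^h$. Split $h=\sum h_l$ by a dyadic partition of unity in $x$. Placing all derivatives but one on $h_l$, we get $|D^jU^{h_l}|\le C_ke_l2^{l(2-j)}$ for $1\le j\le k$. Summation proves the first assertion.

If $w\in C^\infty(\R)$, use Borel's device: add to $g$ the terms $a_j(x)t^j\chi(t/\delta_j)$, $j\ge4$, with $\delta_j$ so small that the series converges in $C^\infty$ and has $C^3$-norm at most a given $\eps>0$. This adds $O(\eps2^l)$ to $e_l$ in the estimates above, and only for $l$ bounded above, which is harmless. Now $g-2y^2$ is smooth on $\C$ and vanishes for $x\le0$, while $\Delta g-1$ is flat along $y=w(x)$. Thus $h$ and $q$ are $C^\infty$-smooth.
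\end{proof}

\subsection{Clusters}
Fix parameters
\begin{equation}\label{par}
\alpha\ge0,\qquad0<\kappa<\tau<1/k,\qquad\alpha\tau\le1-k\tau.
\end{equation}
For large $n$ put
$$\lambda=n^{-\tau},\qquad L=(\tau-\kappa)\ell,\qquad\mu_0=\frac\alpha{(1-k\tau)\ell}\le\frac1L.$$
Let $\beta$ be a smooth nonincreasing function on $\R$, independent of $n$ on $(-\infty,1]$, with
$$\beta(s)=\begin{cases}1/\kappa,&s\le0,\\ 1/s,&1\le s\le L-1,\\ \mu_0+(1/s-\mu_0)\chi(s-L+1),&s\ge L-1.\end{cases}$$

The \emph{cluster} $K$ of order $n$ consists of two pieces. The first is the strip $K_w$, where
$$w(x)=-\frac{\pi\beta'(s)}{2nx},\qquad x=n^{-\kappa}e^{-s}.$$
It lies over $[\lambda,n^{-\kappa}]$, and $[w]_k\le Cn^{k\tau-1}\to0$. The second piece, omitted if $\alpha=0$, is the ellipse of Lemma \ref{ellipse} with
$$a=\lambda n^{-(1-k\tau)/2},\qquad a_1=\mu_0/(na).$$
Here $(a_1/a)\lambda^{2-k}=\mu_0\to0$. So the two pieces carry blocks with disjoint supports, and for both of them $\|q\|_k\to0$ as $n\to\infty$.

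The measure $d\mu=n\1_K\,dA$ has total mass $1/\kappa$. The ellipse has mass $\mu_0$, and in the coordinate $s$ the strip has mass distribution $|\beta'(s)|\,ds$. Put
$$P(\zeta)=U^\mu(0)-U^\mu(\zeta),\qquad J=\frac{\alpha(1-e^{-\alpha})}{1-k\tau}+\frac{2e^{-\alpha}}{\tau-\kappa}.$$

\begin{lem}\label{cost}
We have $P\le C$ on $\C$, and $\int e^P\,d\mu\le(J+o(1))/\ell$.
\end{lem}

\begin{proof}
On the ellipse, the contribution of the ellipse itself to $P$ is nonpositive, and that of the strip is $O(a/\lambda)$. So $P\le o(1)$ there.

Now let $\zeta,\eta$ be points of the strip, with real parts $x,x'$ and coordinates $s,s'$. Then $|\eta|=(1+o(1))x'$ and $|\zeta-\eta|\ge|x-x'|$, so
$$\log\frac{|\eta|}{|\zeta-\eta|}\le-(s'-s)_+-\log(1-e^{-|s-s'|})+o(1).$$
Integrate against $2|\beta'(s')|\,ds'$, noting that $|\beta'(s')|\le C/(1+s')$. We find that the strip contributes at most $-2\int_s^L(\beta-\mu_0)+C/(1+s)+o(1)$ to $P(\zeta)$. The ellipse contributes at most
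$$2\mu_0\log\frac a{x-a}=-\alpha-2\mu_0(L-s)+o(1).$$
Hence $e^P\le C/L^2$ for $0\le s\le1$, and
$$e^P\le(1+o(1))\,e^{-\alpha}(s/L)^2e^{C/s},\qquad1\le s\le L.$$
The maximum principle now gives $P\le C$ on $\C$. Adding the integrals over the ellipse, over $s\le L-1$ and over $s\ge L-1$, we obtain
$$\int e^P\,d\mu\le\mu_0+\frac{e^{-\alpha}}L+e^{-\alpha}\Big(\frac1L-\mu_0\Big)+o(1/\ell)=\frac{J+o(1)}\ell.\qedhere$$
\end{proof}

A cluster produces a large density regardless of what the droplet looks like further away.

\begin{lem}\label{peak}
Fix $k$, the parameters \eqref{par}, and $\delta,R_0>0$. Let $Q\in\calQ_2$ satisfy $\Delta Q=1$ on $S$ and $0\in S\subset D_{R_0}$. Suppose that $S$ contains the cluster $K$ of order $n$, and that $Y=(S\setminus K)\cap D_\delta$ has area at most $n^{-2}$. Then
$$\bfR_n(0)\ge(1-o(1))\frac{n\log n}J,$$
where $o(1)$ depends only on $n$ and the fixed data.
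\end{lem}

\begin{proof}
Put $\phi=nU^{S\setminus D_\delta}$, and write $\phi=\re H$ in $D_\delta$ with $H$ holomorphic. We use H\"ormander's theorem \cite[Theorem 4.4.2]{H}: if $\varphi$ is subharmonic on $\C$, the equation $\bar\partial u=g$ has a solution with
$$\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\,dA\le\int|g|^2e^{-\varphi}\,dA,$$
provided that the right side is finite. Take $\varphi=\phi+\log|\zeta|^2$ and $g=e^{H/2}\bar\partial[\chi(|\zeta|/\delta)]$. Then $u(0)=0$, and the entire function $p=\chi(|\zeta|/\delta)e^{H/2}-u$ satisfies
$$|p(0)|^2=e^{\phi(0)},\qquad\int|p|^2e^{-\phi}(1+|\zeta|^2)^{-3}\,dA\le C_\delta.$$
The Riesz mass of $\phi$ is at most $n-1/\kappa<n-2$, so $p\in\Pol(n-1)$. Cauchy estimates for $pe^{-H/2}$ show that $|p|^2e^{-\phi}$ is bounded on $D_{\delta/2}$ and equals $1+o(1)$ on $K$.

Since $nU^Y=o(1)$ on $S$, we have there
$$\frac{|p|^2e^{-nQ}}{|p(0)|^2e^{-nQ(0)}}=(1+o(1))\,|p|^2e^{-\phi}e^P.$$
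By Lemma \ref{cost}, the integral of this function over $K$ is at most $(J+o(1))/(n\ell)$, and its integral over $Y\cap D_{\delta/2}$ is $O(n^{-2})$. Outside $D_{\delta/2}$ we have $e^P\le(Cn^{-\kappa})^{2/\kappa}$, so the remaining integral is $O(n^{-2})$ as well. The lemma follows from \eqref{extr}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
By Theorem \ref{upper}, only the lower bounds remain. Fix $\eps>0$ small, depending on $k$. To adjust the total area we use $w_0(x)=X^{-1}\varphi_0(x/X)$, where $\varphi_0\ge0$ is smooth, supported in $[1,2]$, and normalized so that $K_{w_0}$ has area $1$. Since $[w_0]_k=O(1/X)$, we can fix $X>1$ with $[w_0]_k\le\eps$.

We begin with (ii). Take $\alpha=0$, $\tau_j\uparrow1/k$ and $\kappa_j\downarrow0$, so that the corresponding constants $J_j$ tend to $2k$. Put $n_0=\delta_1=1$. Given $n_{j-1}$ and $\delta_j$, choose $n_j>n_{j-1}$ so large that the cluster $K_{w_j}$ of order $n_j$ has the following properties:
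\begin{itemize}
\item it lies in $D_{\delta_j/2}$ and has area at most $2^{-j-1}n_{j-1}^{-2}$;
\item $[w_j]_k\le2^{-j}\eps$;
\item the term $o(1)$ in Lemma \ref{peak}, with $\delta=\delta_j$ and $R_0=5X$, is at most $2^{-j}$.
\end{itemize}
Then put $\delta_{j+1}=n_j^{-\tau_j}$.

Next choose $w_*\in C^\infty(\R)$, positive on $(0,3X)$ and zero elsewhere, with $[w_*]_k\le\eps$. We require that $K_{w_*}$ have area at most $1/2$, and that its part over $(0,\delta_j)$ have area at most $n_j^{-2}/2$ for each $j$. A locally finite sum of bump functions with small enough coefficients will do. Put
$$w=\theta w_0+w_*+\sum_{j\ge1}w_j,$$
with $\theta\in[0,1]$ chosen so that $K_w$ has area $1$. Then $[w]_k\le3\eps$. By Lemmas \ref{strip} and \ref{glue},
$$S=\{0\le x\le3X,\ |y|\le w(x)\}$$
is the droplet of a potential of the required kind. It is a Jordan domain with cusps at $0$ and $3X$. The set $(S\setminus K_{w_j})\cap D_{\delta_j}$ has area at most $n_j^{-2}$, so Lemma \ref{peak} gives
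\begin{equation}\label{done}\bfR_{n_j}(0)\ge(1-2^{-j})\,n_j\log n_j/J_j.\end{equation}
This proves (ii), and also (i) when $k=2$.

To prove (i) for $k\ge3$, let $\alpha>0$ be a minimum point in \eqref{ck}, and define $\tau$ by
$$\frac{1-k\tau}{k\tau}=\frac{\sqrt{\alpha(1-e^{-\alpha})}}{\sqrt{2k}\,e^{-\alpha/2}}.$$
Then $(1-k\tau)/\tau=\sqrt{k\alpha(e^\alpha-1)/2}\ge\alpha$, so \eqref{par} holds for small $\kappa$. With $\kappa_j\downarrow0$ we get $J_j\to1/c_k$.

Translate a cluster of order $n_j$, with parameters $\alpha,\tau,\kappa_j$, to the point $2^{-j}$. If the $n_j$ grow fast enough, the blocks of the $j$th cluster are supported in $D(2^{-j},2^{-j-2})$, the sums of all areas and of all norms $\|q\|_k$ are at most $1/2$, and the term $o(1)$ in Lemma \ref{peak} with $\delta=2^{-j-2}$ is at most $2^{-j}$. These discs are disjoint. Add the block of a suitable multiple of $w_0$ to make the total area $1$, and apply Lemma \ref{glue}. Lemma \ref{peak} gives \eqref{done} with $\bfR_{n_j}(2^{-j})$ on the left, which proves (i). \qed

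\subsection{Proof of Theorem \ref{smooth}}
The first assertion follows from Theorem \ref{upper}, since $c_k\to0$.

For the second, repeat the proof of Theorem \ref{lower} (ii) with $k=2$, but build the $j$th cluster with $k_j=j+1$ in place of $k$, and with
$$\alpha=0,\qquad\tau_j=\frac1{2k_j},\qquad\kappa_j=\frac1{4k_j}.$$
Then $J_j=8k_j$. Take $n_j$ so large that, in addition, $[w_j]_{k_j}\le2^{-j}\eps$ and $\eps_{n_j}\le1/(16k_j)$.

For each $k$ we now have $\sum_j[w_j]_k<\infty$, so $\sum_jw_j$ converges in $C^{k-1}(\R)$. Hence $w\in C^\infty(\R)$, and the last part of Lemma \ref{strip} makes the potential in Lemma \ref{glue} $C^\infty$-smooth. By \eqref{done}, $\bfR_{n_j}(0)\ge\eps_{n_j}n_j\log n_j$ for every $j$. \qed

\end{document}
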